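# How Many Seeds Replace the Orthogonality Constraint? Tight Bounds for the Discrete Rayleigh Ratio Relaxation of Normalized Cut

Claude

*Autonomous unpublished manuscript*

The discrete Rayleigh ratio (DRR) problem is obtained from normalized cut by dropping the orthogonality constraint. Hochbaum's algorithm solves it by a parametric cut, after two *seed* nodes have been fixed on opposite sides. We ask how many seeds make up for the dropped constraint. For connected undirected graphs with positive node weights, the answer is shown to depend on the gap of the unseeded relaxation, and not on the size of the graph.

If that gap is at most $\kappa$, then $O(\kappa/\sqrt\epsilon)$ seeds, selected in deterministic polynomial time, reduce it to $1+\epsilon$. This is optimal up to a constant factor for all $\kappa\ge2$ and $0<\epsilon\le1$.

The gap also determines the exponent of branch-and-bound. For fixed $\kappa$, solving $O(\epsilon^{-\lfloor2\kappa\rfloor/2})$ DRR problems yields a cut together with a proof that it is optimal within relative error $\epsilon$. When $\kappa>1$ and $2\kappa$ is not an integer, no rule that branches on nodes and bounds by DRR does better in the worst case. A variant is a deterministic approximation scheme of complexity $(1/\epsilon)^{O(\kappa)}$ times a polynomial, for $\epsilon\le1/2$. For general directed graphs, no bound independent of the size of the graph holds.

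*Subject classifications:* normalized cut; parametric cut algorithm; seed selection; branch-and-bound.

## 1. Introduction

Normalized cut (Shi and Malik 2000) minimizes a Rayleigh ratio over two-valued vectors that satisfy one linear constraint, the orthogonality constraint. Hochbaum (2013) showed that this constraint is what makes the problem hard. Without it, the ratio is minimized by a parametric minimum cut procedure.

That procedure places one seed node on the source side and one on the sink side, in order to exclude the trivial partitions. It runs just as fast with more seeds. Trying all assignments of $k$ seeds to the two sides gives a lower bound on normalized cut, which is exact when $k=n$. The question addressed here is how quickly this bound converges.

One might expect that most nodes must be fixed, because the orthogonality constraint involves all of them. For directed graphs this is so. For undirected graphs a number of seeds independent of $n$ suffices, for two reasons. First, the sides taken by $k$ well-chosen seeds determine the weight of any set of small cut capacity up to an error of order $1/k$. Second, the Rayleigh ratio is sensitive only to the square of that error.

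### 1.1. Notation

Except in §5.3, $G=(V,E)$ is a connected undirected graph on $n\ge2$ nodes. It has positive rational edge weights $w_{ij}$ and positive rational node weights $q_i$, scaled so that $q(V)=1$. A set $S$ is *nontrivial* if $\emptyset\ne S\ne V$. We write $C(S)$ for the capacity of the cut $(S,\bar S)$, and $\lambda$ for the least capacity of a nontrivial set. The *trace* of $S$ on a set $X$ is $S\cap X$.

The quantity-normalized cut problem is
$$\nu=\min_{S\text{ nontrivial}}\mathrm{NC}(S),\qquad \mathrm{NC}(S)=\frac{C(S)}{q(S)}+\frac{C(S)}{q(\bar S)}=\frac{C(S)}{q(S)\,q(\bar S)}.$$
It is normalized cut when $q$ is proportional to the weighted degrees, and uniform sparsest cut when $q$ is uniform.

### 1.2. The Seeded Relaxation

Let $y_i=1$ on $S$ and $y_i=-b$ on $\bar S$, and put $t=b/(1+b)$. With $\mathcal L$ the Laplacian and $Q=\mathrm{diag}(q)$, the Rayleigh ratio $\mathbf y^T\mathcal L\mathbf y/\mathbf y^TQ\mathbf y$ equals
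$$R_t(S)=\frac{C(S)}{D_t(S)},\qquad D_t(S)=(1-t)^2q(S)+t^2q(\bar S).$$
We allow all $t\in[0,1]$. The case $t=1$ is the case $b=0$ for the complement. Expanding the denominator gives
$$D_t(S)=q(S)q(\bar S)+(q(S)-t)^2\le1. \tag{1}$$
Hence $C(S)\le R_t(S)\le \mathrm{NC}(S)$. The orthogonality constraint states that $t=q(S)$.

For disjoint $A,B\subseteq V$, the *subproblem* $\mathcal F(A,B)$ is the family of nontrivial sets that contain $A$ and avoid $B$. A *DRR problem* is to compute
$$\alpha_t(A,B)=\min_{S\in\mathcal F(A,B)}R_t(S),$$
with value $\infty$ if the family is empty. When $A$ and $B$ are nonempty, this takes one run of the algorithm of Hochbaum (2013), with $A$ merged into the source and $B$ into the sink. Otherwise $O(n)$ runs suffice, by trying the choices of a missing seed.

The bound provided by a seed set $X$, and its gap, are
$$\alpha(X)=\min_{A\subseteq X}\ \max_{0\le t\le1}\ \alpha_t(A,X\setminus A),\qquad \gamma(X)=\frac{\nu}{\alpha(X)}\ge1.$$
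The *gap of the instance* is $\kappa_G=\gamma(\emptyset)$.

Seeds may also be chosen adaptively. A *certificate for* $\mu$ is a list of triples $(A,B,t)$, each with $\alpha_t(A,B)\ge\mu$, whose subproblems together cover all nontrivial sets. It proves that $\nu\ge\mu$. The leaves of any branch-and-bound tree that branches by fixing nodes and bounds by DRR form a certificate.

### 1.3. Previous Work

Hochbaum (2013) proved that the DRR value is a lower bound and evaluated the resulting cuts experimentally. We know of no earlier analysis of $\gamma(X)$ or of the size of certificates.

The best known polynomial time approximation ratio for uniform sparsest cut is $O(\sqrt{\log n})$ (Arora et al. 2009). Better results are known under parameters other than ours. These include the number of edges cut in an unweighted graph (Cygan et al. 2019, Anand et al. 2024) and the growth of the spectrum (Guruswami and Sinop 2013).

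By Lemma 1 below, an optimal cut has capacity at most $\kappa_G\lambda$. Karger (2000) showed that there are $O(n^{\lfloor2a\rfloor})$ cuts of capacity at most $a\lambda$, for fixed $a$. Enumerating them solves the problem exactly in time $n^{O(\kappa_G)}$. Theorem 2 replaces $n$ by $1/\sqrt\epsilon$ in Karger's count, and Lemma 5 uses his argument.

Feige and Mahdian (2006) find small balanced separators by guessing the sides of a sample of nodes and computing a minimum cut. Their sample estimates the weight of each side directly, which takes on the order of $1/\epsilon^2$ random nodes for error $\epsilon$. Kleinberg et al. (2008) showed that $O((a/\epsilon)\log(1/\epsilon))$ random nodes detect all cuts of capacity at most $a\lambda$ that have an $\epsilon$ fraction of the nodes on each side. Anand et al. (2024) extended such samples to sparse cuts in unweighted graphs.

The tight bounds here require seeds with no logarithmic loss. Their existence follows from Hasanvand's (2017) refinement of the orientation theorem of Lovász et al. (2013); see Jafari (2026) for sharper orientation theorems. The recently announced construction of thin trees (OpenAI 2026) would also supply such seeds, with an unspecified constant. We give an elementary construction by maximum flows that depends on neither result. It combines a symmetrization argument in the style of Vapnik and Chervonenkis with greedy selection for the source location problem of Andreev et al. (2009).

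The value of second-order bounds in branch-and-bound is well known in continuous global optimization (Du and Kearfott 1994). Here $\lfloor2\kappa\rfloor$ plays the part of the dimension.

### 1.4. Summary of Main Contributions

1. The unseeded relaxation has value exactly $4\lambda$, so $\kappa_G=\nu/(4\lambda)$ (Lemma 1).

2. Let $\gamma$ be the gap with the best set of at most $k$ seeds, in the worst case over instances with $\kappa_G\le\kappa$. For all $\kappa\ge2$ and $k\ge1$,
$$\Big(\frac{\kappa}{9k}\Big)^2\le\gamma(\gamma-1)\le\Big(\frac{6\kappa}{k}\Big)^2.$$
With a larger constant, the seeds are found in polynomial time (Theorems 1 and 4).

3. For fixed $\kappa>1$ with $2\kappa$ not an integer, the worst-case size of a smallest certificate for $(1-\epsilon)\nu$ is
$$\Theta\big(\epsilon^{-\lfloor2\kappa\rfloor/2}\big).$$
An explicit branch-and-bound procedure attains it (Theorems 2 and 5). The size is thus $\Theta(1/\epsilon)$ for $1<\kappa<3/2$, then $\Theta(1/\epsilon^{3/2})$ for $3/2<\kappa<2$, and so on.

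4. Quantity-normalized cut has a deterministic polynomial time approximation scheme on instances with $\kappa_G=O(\log n)$ (Theorem 3). On these instances, enumeration of cuts gives only $n^{O(\log n)}$ time.

5. There are directed graphs with gap arbitrarily close to one that require $\Omega(n)$ seeds, and certificates of size $2^{\Omega(n)}$, for a fixed $\epsilon$ (Theorem 6).

The lower bounds concern the DRR relaxation. They are unconditional, but they do not limit the running time of other algorithms.

### 1.5. Overview and Organization of Paper

Section 2 relates the relaxation to the minimum cut and to errors in the balance. Section 3 selects the seeds, and §4 gives the branch-and-bound procedures. The lower bounds are in §5, and §6 concludes.

## 2. The Relaxation and the Balance

**LEMMA 1.** $\alpha(\emptyset)=4\lambda$, *and therefore* $\kappa_G=\nu/(4\lambda)$.

PROOF. Because $D_{1/2}\equiv1/4$, we have $\alpha_{1/2}(\emptyset,\emptyset)=4\lambda$. Let $S$ be a minimum cut. For every $t$,
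$$D_t(S)+D_t(\bar S)=t^2+(1-t)^2\ge\tfrac12 .$$
Hence one of $S$ and $\bar S$ has $R_t\le4\lambda$. Q.E.D.

Thus $\kappa_G$ is small when an optimal cut is reasonably balanced and not much more expensive than a minimum cut.

Call a probability vector $p$ on $V$ *$\delta$-accurate* if
$$|p(S)-q(S)|\le\delta\,\frac{C(S)}{\lambda}\qquad\text{for all }S\subseteq V. \tag{2}$$
The support of $p$ will be the seed set. The trace of $S$ on the seeds then determines $p(S)$, which we use as the value of $t$.

**LEMMA 2.** *If $p$ is $\delta$-accurate, $S$ is nontrivial, and $R=R_{p(S)}(S)$, then*
$$\frac{R}{\mathrm{NC}(S)}\ge1-\Big(\frac{\delta R}{\lambda}\Big)^2 .$$

PROOF. By (1), (2), and $C(S)\le R$,
$$\frac1R=\frac1{\mathrm{NC}(S)}+\frac{(q(S)-p(S))^2}{C(S)}\le\frac1{\mathrm{NC}(S)}+\frac{\delta^2C(S)}{\lambda^2}\le\frac1{\mathrm{NC}(S)}+\frac{\delta^2R}{\lambda^2}.$$
Multiply by $R$. Q.E.D.

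## 3. Selecting the Seeds

### 3.1. Existence

We use the following theorem (Hasanvand 2017, Corollary 2), stated for even degrees. Let $M\ge3$, and let $H$ be a $(3M-3)$-edge-connected loopless multigraph whose degrees $d(i)$ are all even. Let $\pi$ be an integer vector with $\sum_i\pi_i\equiv|E(H)|\pmod M$. Then $H$ has an orientation whose out-degrees satisfy $d^+(i)\equiv\pi_i\pmod M$ and $|d^+(i)-d(i)/2|\le M-1$.

**LEMMA 3.** *For every integer $k\ge1$ there is a $3/(2k)$-accurate vector supported on at most $k$ nodes.*

PROOF. Choose $M\ge3$ so that every $Mkq_i$ is an integer and every $3Mw_{ij}/\lambda$ is an even integer. Form $H$ by replacing each edge $[i,j]$ with $3Mw_{ij}/\lambda$ parallel edges. Then $H$ is $3M$-edge-connected and has even degrees.

The numbers $\pi_i=d(i)/2-Mkq_i$ sum to $|E(H)|-Mk$, so the theorem applies. For the resulting orientation put
$$z_i=kq_i+\frac{d^+(i)-d(i)/2}{M}.$$
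Each $z_i$ is an integer greater than $-1$, and $z(V)=k$.

The sum of $d^+(i)-d(i)/2$ over $S$ is half the difference between the numbers of arcs leaving and entering $S$. Therefore $|z(S)-kq(S)|\le3C(S)/(2\lambda)$. Take $p=z/k$. Q.E.D.

### 3.2. A Polynomial Time Construction

We use the theorem of Lovász (1976) and Cherkassky (1977). In an undirected network with a set of terminals, there is a feasible multiflow on paths between distinct terminals with the following property. For every terminal, the total flow on the paths ending there equals the minimum capacity of a cut separating it from all other terminals.

**LEMMA 4.** *For every integer $k\ge1$, a $96/k$-accurate vector supported on at most $k$ nodes can be found in deterministic polynomial time.*

PROOF. We first show how to move three quarters of any given mass onto few nodes, and then we iterate.

*One round.* Let $\sigma\ge0$ be a vector of supplies, scaled for the moment so that $\sigma(V)=1$, and let $M\ge1$ be an integer. Give each edge the capacity $w_{ij}/(M\lambda)$. Let $g(X)$ be the largest amount of supply that can be sent to a set $X$ of sinks. By the max-flow min-cut theorem,
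$$1-g(X)=\max_{S\cap X=\emptyset}\Big\{\sigma(S)-\frac{C(S)}{M\lambda}\Big\}. \tag{3}$$
Fix a maximizer $S(X)$ for every $X$. We claim that some $X$ with $|X|\le4M$ has $g(X)\ge4/5$.

Draw nodes $v_1,\dots,v_{5M}$ independently from $\sigma$. Attach a new terminal to each $v_a$ by an edge of capacity $\lambda$, and give the edges of $G$ their original capacities $w$. The minimum cut separating any terminal from the others has capacity exactly $\lambda$. Hence there is a feasible multiflow that sends amounts $f_{ab}=f_{ba}$ between terminals $a\ne b$, with $\sum_{b\ne a}f_{ab}=\lambda$ for every $a$.

Independently of the sample, choose a uniformly random set $I$ of $4M$ indices. Put $X=\{v_a:a\in I\}$ and $S=S(X)$. If $v_a\in S$, then all flow between terminal $a$ and the terminals in $I$ crosses the cut of $S$. Therefore
$$C(S)\ge\lambda\,\big|\{a\notin I:v_a\in S\}\big|-\sum_{a,b\notin I,\ a\ne b}f_{ab},$$
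where the sum is over ordered pairs.

Given $I$, the $M$ samples outside $I$ are independent of $S$. So the first term has expectation $\lambda M\,\mathbb E[\sigma(S)]$. Given the multiflow, the sum has expectation
$$5M\lambda\cdot\frac{M(M-1)}{5M(5M-1)}\le\frac{\lambda M}{5}.$$
Substituting in (3) gives $\mathbb E[1-g(X)]\le1/5$, which proves the claim.

The function $g$ is monotone and submodular (Megiddo 1974), and $g(\emptyset)=0$. For such a function, $3N$ greedy steps attain at least $1-e^{-3}$ times the best value of a set of size $N$ (Nemhauser et al. 1978). Thus $12M$ greedy steps find $X$ with $g(X)\ge\frac45(1-e^{-3})>\frac34$.

Undoing the scaling, one round moves at least three quarters of $\sigma$ onto at most $12M$ nodes. It changes the mass in any set $S$ by at most $\sigma(V)\,C(S)/(M\lambda)$.

*Iteration.* If $k\ge n$, take $p=q$. If $k<24$, put all the mass on one node, which is $1$-accurate. Otherwise choose $J\ge0$ with $24\cdot2^J\le k<48\cdot2^J$.

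Start with $\sigma=q$. For $j=0,\dots,J$, perform one round with $M=2^{J-j}$, and let the supply that was not moved be the next $\sigma$. Stop early if none is left. The supply entering round $j$ is at most $4^{-j}$. At the end, place the remaining mass, at most $4^{-J-1}$, on a node already selected.

Fewer than $24\cdot2^J\le k$ nodes are selected. Every nontrivial set has $C(S)/\lambda\ge1$, so the resulting vector satisfies (2) with
$$\delta=\sum_{j=0}^J\frac{4^{-j}}{2^{J-j}}+4^{-J-1}\le2^{1-J}<\frac{96}{k}.$$
There are $O(\log n)$ rounds and $O(n^2)$ maximum flow computations in all, on numbers of polynomial length. Q.E.D.

### 3.3. The Gap with $k$ Seeds

**THEOREM 1.** *For every integer $k\ge1$ there is a set $X$ of at most $k$ seeds with*
$$\gamma(X)\big(\gamma(X)-1\big)\le(6\kappa_G/k)^2 .$$
*A set that satisfies this bound with $384$ in place of $6$ is found in deterministic polynomial time.*

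PROOF. Let $p$ be $\delta$-accurate with support $X$, and let $S$ minimize $R=R_{p(S)}(S)$ over the nontrivial sets. Then
$$R=\min_{A\subseteq X}\alpha_{p(A)}(A,X\setminus A)\le\alpha(X).$$
So $\gamma=\nu/R$ satisfies $\gamma\ge\gamma(X)\ge1$. By Lemma 1, $R/\lambda=4\kappa_G/\gamma$. Since $\mathrm{NC}(S)\ge\nu$, Lemma 2 gives
$$\frac1\gamma\ge1-\Big(\frac{4\delta\kappa_G}{\gamma}\Big)^2,$$
that is, $\gamma(\gamma-1)\le(4\delta\kappa_G)^2$. Now apply Lemma 3 or Lemma 4. Q.E.D.

In particular, $\lceil6\kappa_G/\sqrt\epsilon\,\rceil$ seeds give $\gamma(X)\le1+\epsilon$.

## 4. Branch-and-Bound on the Seeds

Of the $2^k$ assignments of the seeds, few come from cuts of small capacity.

**LEMMA 5.** *Let $1\le|X|\le k$, and let $r$ be an integer with $r+1>2a$. The number of traces on $X$ of sets of capacity at most $a\lambda$ is at most*
$$\frac{2(r+1)}{r+1-2a}\sum_{i=0}^r\binom{2k}{i}.$$

PROOF. By the theorem of Nash-Williams (1961) and Tutte (1961), $G$ has a fractional packing of spanning trees of total weight $\lambda/2$. Hence there is a random spanning tree that contains each edge $[i,j]$ with probability at most $2w_{ij}/\lambda$.

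Fix one set of capacity at most $a\lambda$ for each trace. Its cut contains at most $2a$ tree edges in expectation. So it contains at most $r$ tree edges with probability at least $(r+1-2a)/(r+1)$. Some tree therefore has this property for at least that fraction of the chosen sets.

The minimal subtree of this tree that contains $X$ consists of fewer than $2k$ paths, whose ends are seeds or branching nodes. The trace of a set is determined by the side of one seed together with the list of paths whose two ends are separated. For the sets in question, this list has at most $r$ members. Q.E.D.

### 4.1. The Procedure with the Optimal Exponent

**THEOREM 2.** *Fix $\kappa\ge1$ and let $r=\lfloor2\kappa\rfloor$. Given $0<\epsilon<1$ and an instance with $\kappa_G\le\kappa$, a deterministic algorithm finds a set $S$ and a certificate for $(1-\epsilon)\mathrm{NC}(S)$. After selecting seeds in polynomial time, it solves $O(\epsilon^{-r/2})$ DRR problems. The constant depends only on $\kappa$.*

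PROOF. Fix rational constants $K$, $a$, and $\delta_0>0$ with
$$\kappa<K<a<\frac{r+1}{2},\qquad K(1+144K^2\delta_0^2)\le a .$$
Decreasing $\epsilon$ by a factor that depends only on $\kappa$, we may assume that $(1-\epsilon)K>\kappa$.

Use Lemma 4 twice. First find a $\delta_0$-accurate vector $p_0$ with support $X_0$. Then find a $\delta$-accurate vector $p$ with support $X$, where $\delta=\min\{\delta_0,\sqrt\epsilon/(4K)\}$. We have $|X_0|=O(1)$ and $|X|=O(\epsilon^{-1/2})$.

Set $\mu=4K\lambda$, and open the $2^{|X_0|}$ subproblems given by the assignments of $X_0$. Process each open subproblem $\mathcal F(A,B)$ as follows.

*Step 1.* Find a set $S_1$ of least capacity in $\mathcal F(A,B)$; this is the DRR problem with $t=1/2$. If the family is empty or $4C(S_1)\ge\mu$, close the subproblem with $t=1/2$.

*Step 2.* Otherwise put $t=p(S_1)$, and find a minimizer $S_2$ of $R_t$ in $\mathcal F(A,B)$. If $\mathrm{NC}(S_2)<\mu$, record $S_2$ as the incumbent and set $\mu=\mathrm{NC}(S_2)$. If now $R_t(S_2)\ge(1-\epsilon)\mu$, close the subproblem with this $t$.

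*Step 3.* Otherwise choose a seed of $X$ that lies in exactly one of $S_1$ and $S_2$. Open the two subproblems obtained by adding it to $A$ and to $B$.

*The seed in Step 3 exists.* Suppose that $S_1$ and $S_2$ have the same trace on $X$. Then $t=p(S_2)$. Because $R_t(S_2)<4K\lambda$, Lemma 2 gives
$$R_t(S_2)\ge\big(1-(4\delta K)^2\big)\mathrm{NC}(S_2)\ge(1-\epsilon)\mu .$$
So the subproblem would have been closed in Step 2.

*Both new subproblems contain a set of capacity at most $a\lambda$.* One of them contains $S_1$, and $C(S_1)<K\lambda$. The other contains $S_2$, and $C(S_2)\le R_t(S_2)<4K\lambda$. The two sets agree on $X_0$, so $p_0(S_1)=p_0(S_2)$. By (2),
$$|q(S_2)-t|\le|q(S_2)-p_0(S_2)|+|p_0(S_1)-q(S_1)|+|q(S_1)-p(S_1)|\le6K\delta_0 .$$
Then (1) gives
$$C(S_2)=R_t(S_2)\,D_t(S_2)\le4K\lambda\big(\tfrac14+36K^2\delta_0^2\big)\le a\lambda .$$

*The number of subproblems.* Every leaf other than an initial subproblem contains a set of capacity at most $a\lambda$. Sets in different leaves have different traces on $X_0\cup X$. By Lemma 5, the number of leaves is $2^{|X_0|}+O(|X_0\cup X|^r)=O(\epsilon^{-r/2})$. There are at most twice as many subproblems as leaves, and each takes at most two DRR problems.

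*The output.* Since $\mu$ never increases, the leaves form a certificate for $(1-\epsilon)\mu$ with the final value of $\mu$. Thus
$$(1-\epsilon)\mu\le\nu\le4\kappa\lambda<(1-\epsilon)4K\lambda .$$
So $\mu$ was lowered at least once, and it equals the value of the incumbent. Q.E.D.

### 4.2. An Approximation Scheme for Unbounded Gap

The next algorithm need not know the gap, and its constants are absolute.

**THEOREM 3.** *For $0<\epsilon\le1/2$, a deterministic algorithm finds a set $S$ and a certificate for $(1-\epsilon)\mathrm{NC}(S)$ of size $(1/\epsilon)^{O(\kappa_G)}$. Its running time is $(1/\epsilon)^{O(\kappa_G)}$ times a polynomial in the length of the input.*

PROOF. Do the following for $K=1,2,4,\dots$. Put $k=\lceil384K/\sqrt\epsilon\,\rceil$, and take $p$ and its support $X$ from Lemma 4. Then $p$ is $\delta$-accurate with $4\delta K\le\sqrt\epsilon$.

Branch on the seeds in a fixed order, closing a subproblem as soon as its minimum capacity exceeds $4K\lambda$. Apply Lemma 5 with $a=4K$ and $r=16K$. At each depth, the number of surviving subproblems is at most
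$$4\,(2ek/r)^r=(1/\epsilon)^{O(K)}.$$

For each surviving assignment $A$ of all of $X$, solve the DRR problem with $t=p(A)$. Let $R$ be the least value found, attained by $S$. Stop if $R\le4K\lambda$.

On stopping, each closed subproblem has $\alpha_{1/2}>R$, so the leaves form a certificate for $R$. Lemma 2 gives $R\ge(1-\epsilon)\mathrm{NC}(S)$.

If $K\ge\kappa_G$, an optimal set has capacity at most $\nu/4\le K\lambda$, so its trace survives and $R\le\nu\le4K\lambda$. The algorithm therefore stops with $K<2\kappa_G$. Q.E.D.

## 5. Lower Bounds

The examples have many optimal sets of different weights, which no single value of $t$ can serve.

**LEMMA 6.** *Suppose that $\mathcal F(A,B)$ contains two sets with $\mathrm{NC}=1$ whose weights differ by $\Delta$. Then $\alpha_t(A,B)\le1/(1+\Delta^2)$ for every $t$.*

PROOF. One of the two sets has a weight $x$ with $|x-t|\ge\Delta/2$. By (1), it has
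$$\frac1{R_t}=1+\frac{(x-t)^2}{x(1-x)}\ge1+\Delta^2. \qquad\text{Q.E.D.}$$

### 5.1. A Graph with a Grid of Optimal Cuts

For integers $r\ge2$ and $\ell\ge1$, and rational $0<\theta<1$, define the graph $H(r,\ell,\theta)$ as follows.

- There are two hubs $s$ and $s'$, each of weight $(1-\theta)/2$.
- The hubs are joined by $r$ paths. Each path has $\ell$ interior nodes of weight $\theta/(r\ell)$, and each path edge has weight $\omega=(1-\theta^2)/(4r)$.
- In addition, weight $q_iq_j$ is added between every two interior nodes $i$ and $j$.

For $\mathbf j\in\{0,\dots,\ell\}^r$, let $S(\mathbf j)$ consist of $s$ and the first $j_i$ interior nodes of path $i$, for each $i$.

**LEMMA 7.** *In $H(r,\ell,\theta)$ we have $\nu=1$, and every $S(\mathbf j)$ is optimal. The gap is at most $r/(2(1-\theta^2))$.*

PROOF. Let the interior nodes of a nontrivial set $S$ have total weight $u$. The added weights contribute $u(\theta-u)$ to $C(S)$.

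If $S$ contains exactly one hub, then every path is cut, and
$$C(S)\ge\frac{1-\theta^2}{4}+u(\theta-u)=\Big(\frac{1-\theta}2+u\Big)\Big(\frac{1+\theta}2-u\Big)=q(S)q(\bar S).$$
Equality holds for the sets $S(\mathbf j)$.

If $S$ contains no hub, then it meets at least $ur/\theta$ paths and cuts each of them at least twice. Hence
$$C(S)\ge u(\theta-u)+\frac{u(1-\theta^2)}{2\theta}\ge u(\theta-u)+u(1-\theta)=q(S)q(\bar S).$$
A set with both hubs is the complement of such a set. This proves that $\nu=1$.

In every case at least two path edges are cut, so $\lambda\ge2\omega$. Lemma 1 now bounds the gap. Q.E.D.

Fixing an interior node to one side imposes a lower or an upper bound on one coordinate of $\mathbf j$. So the vectors $\mathbf j$ with $S(\mathbf j)\in\mathcal F(A,B)$, if there are any, form a box $\prod_i\{a_i,\dots,b_i\}$. The sets at its lowest and highest corners differ in weight by
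$$\Delta=\frac{\theta}{r\ell}\sum_{i=1}^r(b_i-a_i). \tag{4}$$

### 5.2. Seeds and Certificates

**THEOREM 4.** *For every $\kappa\ge2$ and integer $k\ge1$, there is an instance with $\kappa_G\le\kappa$ in which every set $X$ of at most $k$ seeds has*
$$\gamma(X)\big(\gamma(X)-1\big)\ge\big(\kappa/(9k)\big)^2 .$$

PROOF. *Case $k\ge\kappa/2$.* Take $H(r,\ell,1/2)$ with $r=\lceil\kappa\rceil$ and $\ell\ge3(k+r)/r$. Its gap is at most $2r/3\le\kappa$.

Let path $i$ have $k_i$ interior seeds. They divide the $\ell+1$ values of $j_i$ into $k_i+1$ intervals, and the trace on these seeds is constant on each interval. Choose a longest interval for each path. The resulting box lies in a single subproblem $\mathcal F(A,X\setminus A)$. By convexity,
$$\sum_i(b_i-a_i)\ge\sum_i\frac{\ell}{k_i+1}-r\ge\frac{\ell r^2}{k+r}-r .$$
By (4),
$$\Delta\ge\frac{r}{2(k+r)}-\frac1{2\ell}\ge\frac{r}{3(k+r)}\ge\frac{\kappa}{9k}.$$
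Lemma 6 gives $\gamma(X)-1\ge\Delta^2$, which suffices.

*Case $k<\kappa/2$.* Take the complete graph on $n=\lfloor3\kappa\rfloor\ge5\kappa/2$ nodes, with $q_i=1/n$ and $w_{ij}=1/n^2$. Every nontrivial set has $\mathrm{NC}=1$, and $\kappa_G=n^2/(4(n-1))\le n/3\le\kappa$.

Let $S_1\supseteq X$ have $k$ nodes, and let $S_2$ be the complement of one node outside $S_1$. Both sets lie in $\mathcal F(X,\emptyset)$ and have capacity at most $k/n$. Moreover, $q(S_1)<1/2<q(S_2)$.

The identity
$$D_t(S)=\tfrac14+\big(t-\tfrac12\big)\big(t+\tfrac12-2q(S)\big)$$
shows that $D_t(S_1)\ge1/4$ when $t\ge1/2$, and $D_t(S_2)\ge1/4$ when $t\le1/2$. Hence $\alpha(X)\le4k/n$, and $\gamma(X)\ge5\kappa/(8k)>5/4$. It follows that
$$\gamma(X)(\gamma(X)-1)\ge\frac{\gamma(X)^2}{5}\ge\frac5{64}\Big(\frac\kappa k\Big)^2\ge\Big(\frac{\kappa}{9k}\Big)^2. \qquad\text{Q.E.D.}$$

In particular, for $\kappa\ge2$ and $0<\epsilon\le1$, at least $\kappa/(13\sqrt\epsilon)$ seeds are needed in the worst case to reach gap $1+\epsilon$.

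**THEOREM 5.** *Let $\kappa>1$, and let $r\ge2$ be an integer with $r<2\kappa$. Let $\theta\in(0,1)$ be rational with $1-\theta^2\ge r/(2\kappa)$. For every $0<\epsilon\le1/2$, there is an instance with $\kappa_G\le\kappa$ in which every certificate for $(1-\epsilon)\nu$ has size at least*
$$\Big(\frac{\theta}{2\sqrt\epsilon}\Big)^r .$$

PROOF. Take $H(r,\ell,\theta)$, whose gap is at most $\kappa$ by Lemma 7. Consider a member of a certificate whose box is nonempty. By Lemma 6, $\Delta^2\le\epsilon/(1-\epsilon)\le2\epsilon$. By (4) and the inequality of arithmetic and geometric means, the box has at most $(1+\ell\sqrt{2\epsilon}/\theta)^r$ points.

The boxes must cover all $(\ell+1)^r$ points. As $\ell\to\infty$, the ratio of these two numbers tends to $(\theta/\sqrt{2\epsilon})^r$. The claim thus holds for all large $\ell$. Q.E.D.

When $2\kappa$ is not an integer, we may take $r=\lfloor2\kappa\rfloor$, which matches Theorem 2. When $\kappa\ge2$, we may take $r=\lceil\kappa\rceil$ and $\theta=1/2$. For $\epsilon\le1/32$ this gives $(1/\epsilon)^{\Omega(\kappa)}$, which matches the certificate size in Theorem 3.

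REMARK 1. Theorems 4 and 5 also hold for uniform sparsest cut and for normalized cut. For uniform weights, replace each node $i$ by a group of nodes whose number is proportional to $q_i$, and connect the group by very heavy edges. For degree weights, replace a node $i$ of weighted degree $d_i$ by a group of two nodes, joined by an edge of weight $Lq_i-d_i/2$, with $L$ large. This group has total degree $2Lq_i$. In both cases each original edge is attached to one member of each of its two groups. The values $\lambda$ and $\nu$ do not change, and the proofs use only unions of groups.

### 5.3. Directed Graphs

Now let $C(S)$ be the weight of the arcs leaving $S$, and keep all other definitions. Suppose first that in-weight equals out-weight at every node, as it does for the stationary flow of a Markov chain. Then $C$ is half the cut function of the underlying undirected graph, and Theorems 1–3 apply. Without this condition they fail.

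**THEOREM 6.** *For every rational $0<\theta<1$ and integer $N\ge1$, there is a strongly connected directed graph on $N+2$ nodes, with gap at most $1/(1-\theta^2)$, that has the following property. For $\epsilon=\theta^2/8$, every $X$ with $\alpha(X)\ge(1-\epsilon)\nu$ has at least $N/2$ seeds, and every certificate for $(1-\epsilon)\nu$ has size at least $2^{N/2}$.*

PROOF. Take hubs $s$ and $s'$ of weight $(1-\theta)/2$, and $N$ interior nodes of weight $\theta/N$. Include the following arcs:

- an arc $(s,s')$ of weight $(1-\theta^2)/4$;
- arcs $(i,s)$ and $(s',i)$ of weight one, for every interior node $i$;
- an arc $(i,j)$ of weight $q_iq_j$, for every ordered pair of distinct interior nodes.

Each of the $2^N$ sets that contain $s$ and not $s'$ has $\mathrm{NC}=1$, by the computation in Lemma 7. Every other nontrivial set has an arc of weight one leaving it. Thus $\nu=1$ and $\alpha_{1/2}(\emptyset,\emptyset)=1-\theta^2$, which bounds the gap.

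Suppose that a subproblem contains an optimal set and leaves $f$ interior nodes unfixed. It then contains two optimal sets whose weights differ by $\theta f/N$. If $\alpha_t\ge1-\epsilon$, Lemma 6 gives $\theta f/N\le\sqrt{2\epsilon}=\theta/2$, so $f\le N/2$. The subproblem therefore fixes at least $N/2$ nodes and contains at most $2^{N/2}$ optimal sets. Both claims follow. Q.E.D.

## 6. Conclusions

In undirected graphs, the worst-case cost of making up for the orthogonality constraint is governed by the gap $\kappa$ of the unseeded relaxation. For gap $1+\epsilon$, on the order of $\kappa/\sqrt\epsilon$ seeds are sufficient, and for $\kappa\ge2$ and $\epsilon\le1$ they are necessary. The exponent of optimal branch-and-bound increases in steps as $\kappa$ passes the multiples of one half.

Two matters are not settled here. When $2\kappa\ge3$ is an integer, Theorems 2 and 5 leave the certificate size between the orders $\epsilon^{-(\kappa-1/2)}$ and $\epsilon^{-\kappa}$. The best constant in Theorem 1, which lies between $1/9$ and $6$, is also unknown.
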